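\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[The Minority Game with Gaussian initial scores]{The crowded Minority Game with Gaussian initial scores: from crowd effects to cooperation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Minority Game with its original step payoff, $N$ agents, two strategies per agent and $H=\alpha N$ states. Initial score differences are Gaussian with standard deviation $u\sqrt H$, where $u$ is bounded away from zero. For the random updating rule we determine the long-run value of $\sigma^2/N$, with a relative error that is small whenever $H$ is large and $\alpha u\log(2+u)$ is small. The result therefore applies in the thermodynamic limit at fixed small $\alpha$. A single formula covers volatilities from order $1/\alpha$ down to order $\alpha\log^2(1/\alpha)$, far below the coin-tossing value. Throughout this range the period two dynamics holds with frequency close to one. For large $u$ we also determine the attendance at each state, and show that it is predictable from the state although the minority side is not. We obtain the corresponding results for the periodic rule under a further logarithmic restriction, and for the standard rule in a range that requires $N\gtrsim H^3\log^6N$. The proofs compare the game with the Full Strategy Minority Game at all scores simultaneously.
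\end{abstract}

\maketitle

\section{Introduction}

In the Minority Game ($MG$) of Challet and Zhang \cite{CZ}, an odd number $N$ of agents repeatedly choose a side, $+1$ or $-1$, and those on the less popular side win. Before step $t$ all agents observe a \emph{state} $\mu_t$, which takes one of $H=2^m$ values. A \emph{strategy} is a vector in $\{-1,1\}^H$, prescribing a side for each state. Every agent receives two independent uniform strategies and plays the one with the higher score. After each step, every strategy that prescribed the minority side gains one point. We write $\alpha=H/N$.

We consider three \emph{updating rules}. In the standard $MG$ the state is the list of the last $m$ minority sides. In the $MG_{rand}$ of Cavagna \cite{Cav} the states are independent and uniform. In the $MG_{per}$ \cite{LL} they run cyclically through $1,\dots,H$.

Let $A_t$ be the sum of the choices at step $t$, called the \emph{attendance}, and let $\av{\cdot}$ denote the average over infinite time. The waste of resources is measured by the \emph{volatility} $\sigma^2=\av{A^2}/4$. Agents who toss coins achieve $\sigma^2/N=1/4$. For small $\alpha$ and equal initial scores, simulations give a much larger value \cite{SMR}. The usual explanation is the \emph{period two dynamics} (PTD) \cite{MLRS}: on an even appearance of a state a crowd moves to the side that won on the preceding appearance, so that the outcome is reversed. We denote by $P_{PTD}$ the lower limit of the proportion of even appearances on which this reversal occurs.

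At small $\alpha$ the long-run behavior depends on the initial scores. Heimel and Coolen \cite{HC} and Marsili and Challet \cite{MC} studied this dependence by methods of statistical physics, with the step payoff replaced by a linear one. For the step payoff, two earlier approaches are close to ours.

Acosta, Caridi, Guala and Marenco \cite{ACGM} regard the $MG$ as a sample of the Full Strategy Minority Game ($FSMG$), in which every possible agent is present. They allow independent random initial scores at the agents' level. Their calculation follows the scores of the $FSMG$, which obeys the PTD strictly, and they point out that it does not reach the scores that arise once the PTD has been broken. Their formula for $\sigma^2/N$ is never smaller than $1/4$.

Wong, Lim and Gao \cite{WLG1,WLG2} analyze widely spread initial scores for small fixed $m$ and large $N$, by physical arguments and simulation. In their picture the attendance at each state moves in equal steps and ends up oscillating across zero, at a position set by its initial value modulo the step. They find a volatility inversely proportional to the variance of the initial scores. That picture, and the large-$u$ form of our formula, should be credited to them.

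In this paper we solve the problem to leading order when $H$ is proportional to $N$ and time is infinite. In this regime the sampling error does not become negligible as $N\to\infty$, the PTD cannot be assumed, and the scores depend on the whole sample.

Give each strategy of each agent an independent Gaussian initial score with mean zero and variance $u^2H/2$. An \emph{instance} consists of the strategies and their initial scores. Put
\begin{equation}\label{par}
B=u\sqrt H,\qquad k=\frac{N}{B\sqrt{2\pi}},\qquad v=\frac{\sqrt N}{k}=u\sqrt{2\pi\alpha},\qquad \eps=\alpha u\log(2+u),
\end{equation}
and
\begin{equation}\label{Lambda}
\Lambda(v)=\frac13+\sum_{j\ge1}\frac{e^{-2\pi^2j^2v^2}}{\pi^2j^2}.
\end{equation}
The function $\Lambda$ decreases from $1/2$ to $1/3$. Let $\nu_v$ be the law of the fractional part of a centered Gaussian variable with variance $v^2$. Distances between laws on $[0,1)$ are uniform distances between distribution functions. We write $a\pm\delta$ for a number within $\delta$ of $a$.

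\begin{theorem}\label{main}
For all $u_0,\delta>0$ there is $\eps_0>0$ with the following property. Suppose that $u\ge u_0$, $\eps\le\eps_0$ and $H\ge1/\eps_0$. Then, outside a set of instances of probability at most $e^{-\sqrt H}$, the $MG_{rand}$ almost surely satisfies the following.
\begin{enumerate}
\item[(i)] Each state is followed by each minority side with frequency exactly $1/2$, and $P_{PTD}\ge1-\delta$.
\item[(ii)] The volatility exists, and
\begin{equation}\label{formula}
\frac{\sigma^2}{N}=(1\pm\delta)\,\frac{\Lambda(v)}{2\pi\alpha\,(1+4u^2)} .
\end{equation}
\item[(iii)] Suppose also that $u\ge1/\eps_0$. There are $\varphi^1,\dots,\varphi^H\in[0,1)$, with empirical law within $\delta$ of $\nu_v$, such that $\av{(A_t/k-X_t)^2}\le\delta$. Here $X_t$ alternates between $-\varphi^\mu$ and $1-\varphi^\mu$ on the successive appearances of each state $\mu$. Moreover
\begin{equation}\label{pred}
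\frac1H\sum_\mu\av{A\,|\,\mu}^2=\Big(1-\frac1{4\Lambda(v)}\pm\delta\Big)\av{A^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{other}
The number $\eps_0$ can be chosen so that the following also hold, under the hypotheses of Theorem \ref{main} and for the same instances.
\begin{enumerate}
\item[(a)] If $\eps\log^2N\le1$, the $MG_{per}$ satisfies (i), (iii) and
\begin{equation}\label{performula}
\frac{\sigma^2}{N}=(1\pm\delta)\,\frac{\Lambda(v)}{4\pi\alpha}\,\log\Big(1+\frac1{2u^2}\Big).
\end{equation}
\item[(b)] If $u\sqrt\alpha\ge u_0$ and $\eps H\log^2N\le\eps_0$, the standard $MG$ satisfies (i), (ii) and (iii), from any initial state.
\end{enumerate}
\end{theorem}

Theorem \ref{main} allows $N\to\infty$ with $\alpha$ and $u$ fixed. Taking $u$ to be a small multiple of $1/(\alpha\log(1/\alpha))$ gives $\sigma^2/N$ of order $\alpha\log^2(1/\alpha)$. Thus agents with the step payoff can beat coin tossing by an arbitrarily large factor in the thermodynamic limit, while the PTD continues to hold at nearly every step. As $\alpha\to0$, the right side of \eqref{formula} crosses $1/4$ at $v^2=\Lambda(v)$, that is, at $\alpha u^2\approx0.053$.

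The method of \cite{ACGM}, applied to Gaussian scores, gives $1/4+1/(4\pi\alpha(1+4u^2))$ for the $MG_{rand}$. Within our range this has the right leading order exactly when $\alpha u^2\to0$. When $\alpha u^2\to\infty$, the term $1/4$ must be removed and the other term multiplied by $2/3$. In that limit, by (iii), the attendance is asymptotically uniform on $[-k,k]$. Finally, (i) and \eqref{pred} show that the state can predict the attendance without predicting its sign. Wawrzyniak and Wi\'slicki \cite{WW} found this contrast for the step payoff at small $m$.

Section \ref{full} computes the choices of the $FSMG$ at arbitrary scores. Section \ref{sample} transfers them to the $MG$ and proves the theorems.

\section{The Full Strategy Minority Game with biased scores}\label{full}

Throughout, $\|\cdot\|$ is the Euclidean norm. Positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $u_0$. We assume $u\ge u_0$, with $\eps$ and $1/H$ small in terms of $u_0$. By \eqref{par},
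\begin{equation}\label{rel}
\alpha\le C\eps,\quad \sqrt\alpha\le C\eps/v,\quad H\log(2+u)=\sqrt{2\pi}\,\eps k\sqrt H,\quad k\ge\sqrt H .
\end{equation}

\subsection{Scores and attendance}

Let $a_i,a_i'$ be the strategies of agent $i$, and set $\omega_i=(a_i+a_i')/2$ and $\xi_i=(a_i-a_i')/2$. The entries of $\xi_i$ are independent, and equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Given $\xi_i$, the entries of $\omega_i$ are independent fair signs where $\xi_i$ vanishes, and zero elsewhere. The difference $b_i$ of the two initial scores is Gaussian with variance $B^2$.

Let $q_t^\mu$ be the sum of the minority sides over the appearances of $\mu$ before step $t$. The score difference of agent $i$ is then $b_i+\xi_i\cdot q_t$. Almost surely no $b_i$ is an integer, so ties never occur. With
\[
F(q)=\sum_{i=1}^N\big(\omega_i+\xi_i\sgn(b_i+\xi_i\cdot q)\big)\in\R^H ,
\]
the game reads
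\begin{equation}\label{dyn}
q_0=0,\qquad A_t=F^{\mu_t}(q_t),\qquad q_{t+1}=q_t-\sgn(A_t)\,e_{\mu_t}.
\end{equation}
Step $t$ is an even appearance precisely when $q_t^{\mu_t}$ is odd. As in \cite{ACGM}, $n_o$ denotes the number of odd coordinates of $q_t$.

\subsection{The agents' choices in the FSMG}

For us the $FSMG$ is the population containing each possible agent with the weight it has in the sampling. Its attendance, normalized to $N$ agents, is $\bar F(q)=\E F(q)$. Let $g$ be the density of $b_i$, so that $Ng(0)=k$. With $U$ uniform on $[-1,1]$ and independent of $\xi$, define
\[
Y_\mu(q)=Uq^\mu+\sum_{\nu\ne\mu}\xi^\nu q^\nu,\qquad \kappa_\mu(q)=N\,\E g(Y_\mu(q)).
\]

\begin{lemma}\label{mean}
We have $\kappa_\mu(0)=k$ and, for all $q,q'\in\R^H$,
\begin{gather}
\bar F^\mu(q)=\kappa_\mu(q)\,q^\mu,\qquad \frac{N}{24(B+\|q\|)}\le\kappa_\mu(q)\le k,\label{k1}\\
|\kappa_\mu(q)-\kappa_\mu(q')|\le k\,\|q-q'\|\,\|q+q'\|/B^2 .\label{k2}
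\end{gather}
If $q\in\{-1,0,1\}^H$ has $n$ nonzero entries, then
\begin{equation}\label{k3}
\kappa_\mu(q)=\frac{N}{\sqrt{2\pi(B^2+n/2)}}+O(k/\sqrt H).
\end{equation}
\end{lemma}

\begin{proof}
Put $W=b+\sum_{\nu\ne\mu}\xi^\nu q^\nu$. Averaging over $\xi^\mu$ gives
\[
\bar F^\mu(q)=\tfrac N2\sgn(q^\mu)\,\Prob(|W|<|q^\mu|)=\kappa_\mu(q)q^\mu .
\]
The upper bound in \eqref{k1} follows from $g\le g(0)$.

For the lower bound we may assume $q^\mu\ne0$, by continuity. Let $\rho=B+\|q\|$. The variable $W$ is the difference of two independent, identically distributed centered variables, one for each strategy, with variance at most $\rho^2/2$. Each lies in $[-\rho,\rho]$ with probability at least $1/2$. Cover this interval by at most $3\rho/|q^\mu|$ disjoint half-open intervals of length $|q^\mu|$. By Cauchy--Schwarz, the two variables fall in the same one with probability at least $|q^\mu|/(12\rho)$. This proves \eqref{k1}.

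For \eqref{k2}, use $|g(y)-g(y')|\le g(0)|y-y'||y+y'|/(2B^2)$, Cauchy--Schwarz, the linearity of $Y_\mu$, and $\E Y_\mu(q)^2\le\|q\|^2$.

In \eqref{k3}, $Y_\mu(q)$ is a sum of $n$ independent centered variables bounded by $1$, with total variance $n/2+O(1)$. Replacing them one at a time by Gaussian variables of the same variances changes $\kappa_\mu$ by at most $CNn\|g'''\|_\infty\le CkH/B^3$. Replacing the total variance by $n/2$ costs $O(k/B^2)$.
\end{proof}

By \eqref{k1}, the $FSMG$ moves every nonzero $q^\mu$ toward zero. Starting from $q=0$, this gives the strict PTD of \cite{ACGM}. A sample behaves similarly, but we shall see that it oscillates around a different point.

\section{From the FSMG to the MG}\label{sample}

\subsection{The sampling error}

We use repeatedly that $\R^d$ contains a \emph{net} of at most $5^d$ unit vectors $\gamma$ with $\|x\|\le2\max_\gamma\gamma\cdot x$ for all $x$. Together with Hoeffding's inequality, this gives the following fact.

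\smallskip
\noindent$(*)$ A sum of $n$ independent vectors in $\R^H$, each with independent symmetric entries in $[-1,1]$, has norm at most $C\sqrt{nH}$ with probability at least $1-e^{-H}$.
\smallskip

We treat separately the scores inside and outside the ball of radius
\[
R=3\sqrt H+\alpha^{1/8}B .
\]
Note that $R\le CB$. Under the periodic rule the scores change during a \emph{sweep} through the $H$ states. To allow for this, given $q\in\Z^H$ and outcomes $o\in\{-1,0,1\}^H$, write
\[
q_{[\mu]}=q+\sum_{\nu<\mu}o^\nu e_\nu,\qquad F(q;o)=\big(F^\mu(q_{[\mu]})\big)_{\mu\le H},
\]
and define $\bar F(q;o)$ likewise. Then $q_{[\mu]}^\mu=q^\mu$ and $F(q;0)=F(q)$.

\begin{lemma}\label{near}
With probability at least $1-e^{-H}$, for all $q,q'\in\Z^H$ of norm at most $R$ and all $o$,
\[
\big\|F(q;o)-F(q')-\bar F(q;o)+\bar F(q')\big\|\le C\sqrt\eps\,k\,\big(\|q-q'\|+\sqrt H\big).
\]
This event depends only on the $\xi_i$ and the $b_i$.
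\end{lemma}

\begin{proof}
Fix $q,q',o$ and a unit vector $\gamma$, and let $\rho=\|q-q'\|+\sqrt H$. The $\omega_i$ cancel, and $\gamma\cdot(F(q;o)-F(q'))$ is a sum of $N$ independent copies $Z_i$ of $Z=Z(b+\xi\cdot q,\xi)$, where
\[
Z(y,\xi)=\sum_\mu\gamma^\mu\xi^\mu\sgn(y+S_\mu)-(\gamma\cdot\xi)\sgn(y+S'),
\]
with $S_\mu=\sum_{\nu<\mu}o^\nu\xi^\nu$ and $S'=\xi\cdot(q'-q)$.

For fixed $y$, the sum over $\mu$ is a martingale with increments bounded by $|\gamma^\mu|$, and the last term is bounded by $|\gamma\cdot\xi|$. The Azuma--Hoeffding inequality gives $\E[Z(y,\xi)^4e^{2|Z(y,\xi)|}]\le C$. Also $Z(y,\xi)=0$ when $|y|>S^*:=\max_\mu|S_\mu|+|S'|$, and $\E (S^*)^4\le C\rho^4$ by the inequalities of Doob and Khintchine.

Given $\xi$, the variable $b+\xi\cdot q$ has density at most $k/N$. Hence, by Cauchy--Schwarz,
\[
\E\big[Z^2e^{|Z|}\big]\le\frac kN\int_\R\E\big[Z(y,\xi)^2e^{|Z(y,\xi)|}\big]dy
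\le\frac{Ck}N\int_\R\Prob(S^*\ge|y|)^{1/2}dy\le\frac{Ck\rho}{N}.
\]
For $0<\lambda\le1$ it follows that $\E e^{\lambda(Z-\E Z)}\le e^{C\lambda^2k\rho/N}$, and so
\[
\Prob\Big(\sum_i(Z_i-\E Z)\ge C\lambda k\rho+s/\lambda\Big)\le e^{-s}.
\]
By a volume comparison, the ball contains at most $(C(1+u))^H$ lattice points. There are thus at most $e^{C_1H\log(2+u)}$ choices of $q,q',o$ and of $\gamma$ in a net. Take $s=C_1H\log(2+u)+H$ and $\lambda=\sqrt\eps$. By \eqref{rel}, $s/\lambda\le C\sqrt\eps\,k\sqrt H$, and a union bound completes the proof.
\end{proof}

For a set $S$ of states, $q_S$ denotes $q$ with its entries outside $S$ replaced by zero.

\begin{lemma}\label{far}
With probability at least $1-2e^{-H}$, every $q\in\Z^H$ with $\|q\|>R$ satisfies
\[
\|F(q)\|\le Ck\|q\|,\qquad \|q_S\|\le C\alpha^{1/8}\|q\|,\quad\text{where } S=\{\mu:q^\mu F^\mu(q)<0\}.
\]
\end{lemma}

\begin{proof}
The vector $F(q)$ is a subgradient of the convex function $\Phi(q)=\sum_i(\omega_i\cdot q+|b_i+\xi_i\cdot q|)$, and $\bar F$ is the gradient of $\bar\Phi=\E\Phi$. Put $\zeta_i=(b_i/B,\xi_i)\in\R^{H+1}$ and
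\[
T=\sup_{\|\theta\|\le1}\Big|\sum_i\big(|\zeta_i\cdot\theta|-\E|\zeta_i\cdot\theta|\big)\Big| .
\]
The $\zeta_i$ are independent and symmetric. The symmetrization and contraction inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT} give $\E e^{\lambda T}\le\E e^{4\lambda\|\sum\zeta_i\|}$ for $\lambda>0$. By a net, the right side is at most $5^{H+1}e^{32\lambda^2N}$. Take $\lambda=\sqrt\alpha$, use Markov's inequality, and apply $(*)$ to $\sum\omega_i$. With the stated probability,
\begin{equation}\label{Phi}
|\Phi(q)-\bar\Phi(q)|\le CN\sqrt\alpha\,(B+\|q\|)\qquad\text{for all }q\in\R^H .
\end{equation}

Let $h=\|q\|>R$, so that $B+h\le2\alpha^{-1/8}h$. Convexity gives $\Phi(q-q_S)\ge\Phi(q)-F(q)\cdot q_S\ge\Phi(q)$. On the other hand, integrating \eqref{k1} along the segment gives
\[
\bar\Phi(q)-\bar\Phi(q-q_S)\ge\frac{N\|q_S\|^2}{48(B+h)} .
\]
By \eqref{Phi}, $\|q_S\|^2\le C\sqrt\alpha(B+h)^2\le C\alpha^{1/4}h^2$.

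Finally, for any unit vector $\gamma$, convexity, \eqref{k1} and \eqref{Phi} give
\[
h\,\gamma\cdot F(q)\le\Phi(q+h\gamma)-\Phi(q)\le2kh^2+CN\alpha^{3/8}h\le Ckh^2,
\]
because $kh\ge cN\alpha^{1/8}$.
\end{proof}

\subsection{The center of the game}

The initial attendance $F(0)$ has entries of size $\sqrt N=vk$, and one step changes an entry by about $k$ at most. We therefore look for a center $p$ with entries of size $v$. The volatility will depend on their fractional parts. When $v$ is large, Lemma \ref{near} does not locate $p$ to within one lattice step from $F(0)$ alone. We deal with this by revealing the $\omega_i$ of a small group of agents last.

Put $K=\log(1/\eps)$ and $w=\min(v,K)$.

\begin{lemma}\label{center}
With probability at least $1-\frac12e^{-\sqrt H}$ there are $p\in\R^H$ and $q_*\in\Z^H$ such that
\[
F(q_*)=k(q_*-p),\qquad \|p\|+\|q_*\|\le C\sqrt\alpha\,B,\qquad\|p-q_*\|\le Cw\sqrt H,
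\]
and the empirical law of the fractional parts $\varphi^\mu$ of the $p^\mu$ is within $C(H^{-1/4}+\eps)$ of $\nu_v$.
\end{lemma}

\begin{proof}
Recall that $v\sqrt H=\sqrt{2\pi\alpha}\,B$. If $v\le K$, take $q_*=0$ and $p=-F(0)/k$. The entries of $F(0)$ are independent sums of $N$ fair signs, and $(*)$ gives the bounds on the norms.

Suppose $v>K$. Let $M=\lceil K^2k^2\rceil$, so that $H\le M\le N$. Put $\Omega=\sum_{i\le M}\omega_i$ and $F'=F-\Omega$. Let $\mathcal F$ be generated by all the $\xi_i$ and $b_i$, and by the $\omega_i$ with $i>M$. Then $F'$ is $\mathcal F$-measurable. By $(*)$, outside an event of probability $2e^{-H}$,
\[
\|\Omega\|\le CKk\sqrt H,\qquad \|F'(0)\|\le Cvk\sqrt H .
\]
For $q,q'$ in the ball of radius $R$, \eqref{k1} and \eqref{k2} give
\[
\|\bar F(q)-\bar F(q')-k(q-q')\|\le3k(R/B)^2\|q-q'\|.
\]
Here $R/B=3/u+\alpha^{1/8}$ is small, since $v>1$. On the event of Lemma \ref{near}, lattice points of the ball therefore satisfy
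\begin{equation}\label{contr}
\|F'(q)-F'(q')-k(q-q')\|\le\frac k{100}\big(\|q-q'\|+\sqrt H\big).
\end{equation}

Start from $q=0$. While $d=\|F'(q)\|/k$ exceeds $2\sqrt H$, replace $q$ by a lattice point nearest to $q-F'(q)/k$. This move has length at most $5d/4$, and by \eqref{contr} it at least halves $d$. Inductively the total length is at most $Cv\sqrt H\le R$, so \eqref{contr} remains applicable. Let $q_*$ be the final point, which is $\mathcal F$-measurable, and put
\[
p=q_*-F'(q_*)/k-\Omega/k .
\]
The identity and the bounds on the norms follow. Given $\mathcal F$, the entries of $\Omega$ are independent, and $\Omega^\mu$ is a sum of $M_\mu=\sharp\{i\le M:\xi_i^\mu=0\}$ fair signs. Outside an event of probability $He^{-M/8}$, every $M_\mu$ is at least $M/4$.

In both cases, after conditioning on $\mathcal F$ in the second, the $p^\mu$ are independent. Each is a constant plus $1/k$ times a sum of $n\ge H/4$ fair signs. Let $I\subset[0,1)$ be an interval. At most $2J\sqrt n/k+2$ of its integer translates come within $J$ standard deviations of the mean. By the Berry--Esseen and Chebyshev inequalities, $\Prob(p^\mu\in I+\Z)$ differs from its Gaussian counterpart by at most
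\[
C(J/k+n^{-1/2}+J^{-2})\le CH^{-1/3},\qquad\text{for } J=k^{1/3}.
\]
In the first case that counterpart is $\nu_v(I)$. In the second, both Gaussian laws have standard deviation at least $K/2$. Their Fourier series show that, modulo $1$, both have density $1+O(e^{-\pi^2K^2/2})=1+O(\eps)$.

Finally, apply Hoeffding's inequality, with deviation $H^{-1/4}$, to the empirical distribution function at $\lceil H^{1/4}\rceil$ equally spaced quantiles of $\nu_v$. The exceptional probability is at most $2\lceil H^{1/4}\rceil e^{-2\sqrt H}$, and monotonicity handles the points between quantiles.
\end{proof}

From now on we fix an instance for which Lemmas \ref{near}--\ref{center} hold. The other instances have probability at most $e^{-\sqrt H}$. The following statement replaces the strict PTD.

\begin{proposition}\label{eff}
Let $\eta=C(1+w)\sqrt\eps$, with $C$ large enough. For every $q\in\Z^H$ with $\|q\|\le R$, and every $o$,
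\[
F^\mu(q_{[\mu]})=\kappa_\mu(q_{[\mu]})\,(q^\mu-p^\mu)+E^\mu,\qquad\|E\|\le\eta k\big(\|q-p\|+\sqrt H\big),
\]
and $ck\le\kappa_\mu(q_{[\mu]})\le k$.
\end{proposition}

\begin{proof}
The last assertion follows from \eqref{k1}, since $R+\sqrt H\le CB$. Abbreviate $\kappa_\mu=\kappa_\mu(q_{[\mu]})$. Because $F(q_*)=k(q_*-p)$,
\[
E^\mu=\Delta^\mu+\big(\kappa_\mu-\kappa_\mu(q_*)\big)q_*^\mu+(k-\kappa_\mu)(q_*^\mu-p^\mu),
\]
where $\Delta$ is the vector bounded in Lemma \ref{near}, with $q'=q_*$. Let
\[
\rho=\|q-q_*\|+\sqrt H\le C(1+w)\big(\|q-p\|+\sqrt H\big).
\]
The first term has norm at most $C\sqrt\eps\,k\rho$. By \eqref{k2}, the second has norm at most $Ck\rho R\|q_*\|/B^2\le C\sqrt\alpha\,k\rho$. The third has norm at most $Ck(u^{-2}+\alpha^{1/4})w\sqrt H$. By \eqref{rel} and $w\le v$, we have $wu^{-2}\le C\sqrt\alpha\le C\sqrt\eps$ and $w\alpha^{1/4}\le C\sqrt{w\eps}$.
\end{proof}

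\subsection{Dynamics for different updating rules}

Let $r$ be a lattice point nearest to $p$. Since $\|r-p\|\le\|p\|$,
\begin{equation}\label{r}
\|r\|\le2\|p\|\le C\sqrt\alpha\,B\le C\alpha^{3/8}R .
\end{equation}
For $q\in\Z^H$ write $z=q-r$, and define
\[
D(q)=\sum_\mu(z^\mu)^2\,\one_{\{|z^\mu|\ge2\}},\qquad V(q)=\sum_\mu\sum_{j=2}^{|z^\mu|}j^2 .
\]
We have $\|z\|^2\le D+H$. By \eqref{r},
\begin{equation}\label{Dfar}
D(q)\ge\|q\|^2/2\ge H\qquad\text{if }\|q\|>R .
\end{equation}
The function $V$ is cubic, so its increments are quadratic. They can therefore be compared with the Euclidean error in Proposition \ref{eff}.

Call a step at $\mu$ \emph{outward} if $z^\mu\ne0$ and $|z^\mu|$ increases. An outward step increases $V$ by $(|z^\mu|+1)^2\le4(z^\mu)^2$. Any other step changes $V$ by $-(z^\mu)^2\one_{\{|z^\mu|\ge2\}}$. Given $q$ and $o$, let $\Delta_\mu V$ be the change caused by a step at $\mu$ from $q_{[\mu]}$. This step is outward exactly when $\mu$ belongs to
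\[
\mathcal O=\{\mu:z^\mu F^\mu(q_{[\mu]})<0\}.
\]
Hence $\sum_\mu\Delta_\mu V\le-D+5\|z_{\mathcal O}\|^2$.

Suppose $\|q\|\le R$ and $\mu\in\mathcal O$. Then $q^\mu-p^\mu$ has the sign of $z^\mu$ and at least half its size, so $|E^\mu|\ge ck|z^\mu|$. Therefore
\begin{equation}\label{out}
\|z_{\mathcal O}\|\le C\eta\big(\|z\|+\sqrt H\big).
\end{equation}
Suppose instead that $\|q\|>R$ and $o=0$, and take $S$ from Lemma \ref{far}. For $\mu\in\mathcal O\setminus S$ we have $z^\mu q^\mu\le0$, so $|z^\mu|\le|r^\mu|$. Thus $\|z_{\mathcal O}\|\le\|q_S\|+2\|r\|\le C\alpha^{1/8}\|q\|$. Using \eqref{out} in the first case and \eqref{Dfar} in the second,
\begin{equation}\label{drift}
\sum_\mu\Delta_\mu V\le-\tfrac12D(q)+C\eta^2H\qquad\text{if $\|q\|\le R$ or $o=0$.}
\end{equation}

Along a run of the game, write $z_t$, $x_t$ and $\kappa_t$ for the values of $q_t^\mu-r^\mu$, $q_t^\mu-p^\mu$ and $\kappa_\mu(q_t)$ at $\mu=\mu_t$. Put $E_t=A_t-\kappa_tx_t$. Let $\eta_*=\eta$ for the random and periodic rules, and $\eta_*=\eta\sqrt H$ for the standard rule.

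\begin{proposition}\label{long}
Consider any of the three rules, under the hypotheses stated for it in Theorem \ref{main} or \ref{other}, with $\eps_0$ small. Almost surely, time averages of nonnegative functions of $(q_t,\mu_t)$ exist, each state has frequency $1/H$, and each state is followed by the two minority sides equally often. Moreover
\begin{equation}\label{three}
\av{D(q_t)}\le C\eta_*^2H,\qquad\av{z_t^2\one_{\{|z_t|\ge2\}}}\le C\eta_*^2,\qquad\av{E_t^2}\le C\eta_*^2k^2 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{The random rule.} Here $q_t$ is a Markov chain on $\Z^H$ with bounded jumps. By \eqref{drift} with $o=0$, the drift of $V$ is at most $-D/(2H)+C\eta^2$.

We use Foster's criterion in the following form \cite[Theorems 11.3.4 and 14.3.7]{MT}. If a nonnegative function has drift at most $a-f$, where $a$ is constant and $f\ge0$ has finite sublevel sets, then the chain almost surely enters a positive recurrent class, and the stationary law $\pi$ of that class satisfies $\pi(f)\le a$.

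Thus $\pi(D)\le C\eta^2H$. By the ergodic theorem, time averages are expectations with $q\sim\pi$ and an independent uniform state. This gives the first two bounds in \eqref{three}. For the third, the error vector satisfies $\|E\|^2\le C\eta^2k^2(D+H)$ inside the ball, by Proposition \ref{eff}. Outside the ball it satisfies $\|E\|^2\le Ck^2D$, by Lemma \ref{far} and \eqref{Dfar}. Finally, $q_t/t$ converges, and its limit is zero by recurrence. So the two sides win equally often at each state.

\smallskip
\emph{The periodic rule.} We first show by induction that every sweep starts in the ball of radius $R$. Suppose this is true of the sweeps made so far. By \eqref{out}, applied with their actual outcomes $o$, each satisfies $\|z_{\mathcal O}\|\le\Gamma:=C\eta R$.

Put $d^\mu=(|z^\mu|-|r^\mu|)_+$, which is initially zero. For $\lambda=1,4,16,\dots$ let
\[
W_\lambda=\sum_\mu(d^\mu-\lambda)_+,\qquad n_\lambda=\sharp\{\mu:d^\mu>\lambda\}.
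\]
At most $\Gamma^2/\lambda^2$ states with $d^\mu\ge\lambda$ step outward in a sweep. So the change of $W_\lambda$ over a sweep is at most
\[
\min\big(\Gamma^2/\lambda^2,\;2\Gamma^2/\lambda^2-n_\lambda\big).
\]
We claim that $W_\lambda\le10\Gamma^2/\lambda$ at the end of each of these sweeps. For $\lambda>\Gamma$ there are no such outward steps, and $W_\lambda=0$. Assume the claim for $4\lambda$. Since $W_\lambda\le W_{4\lambda}+3\lambda n_\lambda$, the inequality $W_\lambda>9\Gamma^2/\lambda$ forces $n_\lambda>2\Gamma^2/\lambda^2$, and then $W_\lambda$ decreases. Otherwise it increases by at most $\Gamma^2/\lambda$. The claim follows by downward induction on $\lambda$.

If $d\ge2$, some $\lambda\in(d/8,d/2]$ in our list satisfies $d^2\le16\lambda(d-\lambda)$. Since $\Gamma\le N$, we obtain
\[
\|d\|^2\le H+16\sum_{\lambda\le\Gamma}\lambda W_\lambda\le H+C\Gamma^2\log N .
\]
The next sweep thus starts with $\|q\|\le2\|r\|+\sqrt H+C\eta R\sqrt{\log N}$. The hypothesis gives $\eta^2\log N\le C\sqrt\eps\,K^2$, which is small. Hence $\|q\|\le R$, and the induction is complete.

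The game is deterministic and bounded, so it is eventually periodic. Over a period $q$ returns to its starting value, so the sides win equally often at each state. Summing \eqref{drift} over a period shows that the mean of $D$ at the starts of sweeps is at most $C\eta^2H$. During a sweep, $D$ is at most the sum of its values at the two ends. Each coordinate still has its starting value when it is visited. These facts and Proposition \ref{eff} give \eqref{three}.

\smallskip
\emph{The standard rule.} Since $K\le C\log N$, we have $\eta_*^2\le C\eps H\log^2N$, which is small. Put $a=\|r\|+\sqrt H$. As long as $\|z\|\le2a$, we have $\|q\|\le R$ by \eqref{r}. Then \eqref{out}, with $o=0$, shows that an outward step at $\mu$ requires $|z^\mu|\le C\eta a$. So one step later we still have $|z^\mu|\le\max(|r^\mu|,1+C\eta a)$ for every $\mu$, whence $\|z\|\le a+C\eta_*a\le2a$. By induction this bound holds forever, and the game is eventually periodic.

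Over a period, each state is followed by the two sides equally often. The vector of state frequencies is therefore invariant under the operation that shifts a state and appends a fair bit. Applying this operation $m$ times shows that the frequencies are uniform.

Let $n$ be the largest value of any $|z^\mu|$ on the periodic orbit. Every coordinate moves during a period. If $n\ge2$, this value is thus reached by an outward step from $n-1$, and \eqref{out} gives $n-1\le C\eta_*(n+1)$, which is impossible. Hence $D=0$ on the orbit, and Proposition \ref{eff} gives $|E_t|\le C\eta_*k$.
\end{proof}

\subsection{Volatility and range of validity of PTD}

We now prove Theorems \ref{main} and \ref{other}. It suffices to show that the errors tend to zero along any sequence of parameters, instances and runs as above, with $\eps\to0$ and $H\to\infty$. For the standard rule we also take $\eps H\log^2N\to0$. Then $\eta_*\to0$. Passing to a subsequence, we may assume that either $u\to\infty$ or $u$ is bounded. Part (iii) and the standard rule involve only the first case.

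Put $f=p-r\in[-\frac12,\frac12]^H$, and let $s^\mu$ be the sign of $f^\mu$, with $s^\mu=1$ if $f^\mu=0$. For $\mu=\mu_t$, define
\[
X_t=\begin{cases}-f^\mu&\text{if $z_t$ is even,}\\ s^\mu-f^\mu&\text{if $z_t$ is odd.}\end{cases}
\]
The parity of $z^\mu$ changes at each appearance of $\mu$, so $X_t$ alternates between $-\varphi^\mu$ and $1-\varphi^\mu$. For $0\le\varphi<1$,
\[
\frac{\varphi^2+(1-\varphi)^2}2=\frac14+\Big(\frac12-\varphi\Big)^2=\frac13+\sum_{j\ge1}\frac{\cos2\pi j\varphi}{\pi^2j^2}.
\]
All states have the same frequency, so Lemma \ref{center} gives
\begin{equation}\label{X}
\av{X_t^2}=\Lambda(v)+o(1),\qquad\frac1H\sum_\mu\av{X\,|\,\mu}^2=\Lambda(v)-\frac14+o(1).
\end{equation}

We next compare $x_t$ with $X_t$. Call step $t$ \emph{exceptional} if $|z_t|\ge2$ or $\|q_t\|>R$. By \eqref{Dfar} and \eqref{three},
\[
\av{(1+z_t^2)\one_{\{t\text{ exceptional}\}}}\le C\eta_*^2 .
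\]
Call a nonexceptional step \emph{wrong} if it takes $z^\mu$ from $0$ to $-s^\mu$, and let $\beta$ be the frequency of wrong steps. At a wrong step $A_t$ has sign $s^\mu$ while $x_t=-f^\mu$, so
\begin{equation}\label{wrong}
|E_t|\ge ck|f^{\mu_t}| .
\end{equation}
Disregard first appearances. Then $x_t=X_t$ unless step $t$ is exceptional, or the preceding appearance $t'$ of the same state is exceptional or wrong. If $t'$ is wrong, then $|x_t|=1+|f^\mu|$ and $|X_t|=1-|f^\mu|$. By \eqref{wrong}, these differ by at most $C|E_{t'}|/k$. Consequently
\begin{equation}\label{xX}
\av{(|x_t|-|X_t|)^2}\le C\eta_*^2,\qquad\av{(x_t-X_t)^2}\le C(\eta_*^2+\beta).
\end{equation}
Since $A_t=\kappa_tx_t+E_t$, with $\kappa_t\le k$ and $|X_t|\le1$, the first bound and \eqref{three} give
\begin{equation}\label{A2}
\av{A^2}=\av{\kappa_t^2X_t^2}+O(\eta_*k^2).
\end{equation}

\smallskip
\emph{The case $u\to\infty$.} By \eqref{k2}, \eqref{r} and \eqref{three},
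\[
\av{1-\kappa_t/k}\le\av{\|q_t\|^2}/B^2\le C(u^{-2}+\alpha)\to0 .
\]
Thus \eqref{X} and \eqref{A2} give $\av{A^2}=k^2(\Lambda(v)+o(1))$, that is,
\[
\frac{\sigma^2}N=(1+o(1))\frac{\Lambda(v)}{8\pi\alpha u^2}.
\]
This agrees with both \eqref{formula} and \eqref{performula}.

Let $v_1=\min(v,1)$. We have $\eta_*/v_1\to0$. This is clear if $v$ is bounded below, as it is for the standard rule. For the other two rules and $v\le1$, it follows from $\eta/v\le C\sqrt{\log(2+u)/u}$.

The density of $\nu_v$ is at most $C/v_1$. For any $\vartheta>0$, separate the wrong steps according to whether $|f^\mu|\le\vartheta$. Lemma \ref{center}, \eqref{three} and \eqref{wrong} give
\[
\beta\le C\vartheta/v_1+C\eta_*^2/\vartheta^2+C(H^{-1/4}+\eps).
\]
Taking $\vartheta=\sqrt{\eta_*v_1}$ shows that $\beta\to0$. By \eqref{xX}, $\av{(x_t-X_t)^2}\to0$, and hence $\av{(A_t/k-X_t)^2}\to0$. Jensen's inequality, applied at each state, and \eqref{X} now give \eqref{pred}. This proves (iii).

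The PTD holds at an even appearance exactly when $x_t$ has the same value at the preceding and the following appearances of that state. The sequence $X_t$ has this property. Since $x_t-X_t$ is an integer, the steps at which $x_t\ne X_t$ have frequency at most $\av{(x_t-X_t)^2}$. Hence $P_{PTD}\to1$.

\smallskip
\emph{The case of bounded $u$.} Now $v\to0$, $\Lambda(v)\to1/2$ and $\|r\|^2+\|f\|^2=o(H)$. So $r^\mu=0$ for all but $o(H)$ states. For those states, $z_t=0$ at every nonexceptional odd appearance. This gives $P_{PTD}\to1$. It also follows that $X_t^2$ differs from the indicator of an even appearance by $o(1)$ in time average.

Let $\tilde q^\mu=\sgn q^\mu$ if $q^\mu$ is odd, and $\tilde q^\mu=0$ otherwise. The vector $\tilde q$ has $n_o$ nonzero entries, and $\|q-\tilde q\|^2\le2D(q)+4\|r\|^2$, whose time average is $o(H)$. By \eqref{k2}, \eqref{k3} and \eqref{A2},
\[
\av{A^2}=\Big\langle\one_{\{\text{even appearance}\}}\,\frac{N^2}{2\pi(B^2+n_o/2)}\Big\rangle+o(k^2).
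\]
Half of the steps are even appearances. As in \cite{ACGM}, it remains to insert the law of $n_o$.

Under the random rule, the parity vector is a simple random walk on the hypercube. On even appearances $n_o-1$ therefore has the binomial law with parameters $H-1$ and $1/2$, and
\[
\frac{\sigma^2}N=\frac{1+o(1)}{16\pi\alpha\,(u^2+1/4)} .
\]
Under the periodic rule, $n_o$ is uniform on $\{1,\dots,H\}$ on even appearances, and
\[
\frac{\sigma^2}N=\frac{1+o(1)}{16\pi\alpha}\int_0^1\frac{d\tau}{u^2+\tau/2}=\frac{1+o(1)}{8\pi\alpha}\log\Big(1+\frac1{2u^2}\Big).
\]
These are \eqref{formula} and \eqref{performula} with $\Lambda=1/2$. The first assertion of (i) is part of Proposition \ref{long}, so both theorems are proved. \qed

\section{Conclusions}

In the range considered here, the $FSMG$ gives the correct response of the attendance to a change of scores, but the sample determines the point around which the scores oscillate. When $\alpha u^2$ is small, the coordinates of this point are mostly close to zero, and the method of \cite{ACGM} gives the leading order of the volatility over infinite time. When $\alpha u^2$ is large, the displacement of the point cancels the sampling imbalance of size $\sqrt N$. What remains is the error of rounding the point to the lattice, of size $k\ll\sqrt N$. The same period two dynamics thus accompanies both crowd effects and cooperation.

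Our results do not cover $u=0$, or $u$ of order $1/\alpha$ and larger. They reach the limit $N\to\infty$ at fixed $\alpha$ only for the random rule. Under the standard rule a few states may be visited many times in quick succession, and the sum over states in \eqref{drift} then fails to control the change of $V$. We have not determined whether \eqref{formula} holds for that rule at fixed small $\alpha$ and large $u$.

\end{document}
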